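\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}[section]
\newtheorem{prop}[claim]{Proposition}

\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\gain}{\mathsf{gain}}

\title{Testing popularity under strict preferences in linear time:\\ a short counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Popularity compares matchings by majority vote: in a graph whose nodes rank their neighbors strictly, a matching $M$ is popular if no other matching wins an election against it. B\'erczi-Kov\'acs and Kosztol\'anyi proved that $M$ is popular exactly when it is a maximum matching of an auxiliary graph $G_M^*$. Hence one linear-time search for an augmenting path tests popularity. Their proof is a case analysis built on a characterization by forbidden alternating paths and cycles.

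We prove the same theorem, for the same graph $G_M^*$, directly from the definition of popularity. Each direction is a single count, and no forbidden structures are used. The proof also applies to a plainer auxiliary graph, in which every blocking edge is cut in two.
\end{abstract}

\section{Introduction}

Popular matchings go back to G\"ardenfors \cite{Gar75}. An instance of the popular roommates problem is a simple graph $G=(V,E)$, not necessarily bipartite, in which each node $v$ has a strict order $\succ_v$ on its neighbors. Staying unmatched is the worst outcome for every node, and a node compares two matchings by what it receives in them. A matching $N$ is \textbf{more popular} than $M$ if the nodes that are better off in $N$ outnumber those that are better off in $M$. If no such $N$ exists, then $M$ is \textbf{popular}.

An edge is \textbf{blocking} for $M$ if both of its ends would rather use this edge than keep their outcome in $M$. Matchings without blocking edges are \textbf{stable}, and they are always popular \cite{Gar75,Chu00}. A popular matching may have blocking edges, and it is NP-complete to decide whether an instance has a popular matching at all \cite{FKPZ19,GMSZ21}. A survey of the area is given in \cite{Cse17}.

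Our subject is the testing problem, in which $M$ is part of the input. Bir\'o, Irving and Manlove \cite{BIM10} solved it with a weighted matching algorithm, and Huang and Kavitha \cite{HK13} obtained linear time for bipartite graphs. B\'erczi-Kov\'acs and Kosztol\'anyi \cite{BK25} reached linear time for all graphs, by showing that $M$ is popular if and only if it has maximum size in a certain graph $G_M^*$. This paper simplifies the proof of that theorem. Their further results, on dual witnesses and fractional popularity, are not treated here.

\subsection*{Our contribution}

\begin{enumerate}
\item We prove the main theorem of \cite{BK25} in full by counting nodes (Theorem~\ref{thm:main}). The main change is in how an augmenting path yields a more popular matching. We first augment, then insert at most two blocking edges and discard whatever they touch. One inequality shows that the result beats $M$, wherever these edges meet the path.
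\item The same proof works for an auxiliary graph that treats all blocking edges alike, without the leaves and stars in the definition of $G_M^*$ (Theorem~\ref{thm:split}).
\end{enumerate}

The only results used without proof are Berge's theorem and, for the running time, the linear-time search for one augmenting path. Both are also used in \cite{BK25}.

Section~\ref{sec:previous} recalls these tools and describes the earlier proof. Section~\ref{sec:reduction} contains the new proof. Section~\ref{sec:split} presents the second auxiliary graph, and uses it to show that a linear-time test for maximum matchings is a necessary ingredient.

\section{Previous results}\label{sec:previous}

We recall how votes are counted along edges (\ref{subsec:votes}) and two facts on augmenting paths (\ref{subsec:aug}). Subsection~\ref{subsec:earlier} serves only for comparison and credit.

\subsubsection*{Some notations}

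Fix an instance $G=(V,E)$ and a matching $M$. Isolated nodes play no role in any election, so we assume there are none; thus $|V|\le 2|E|$. We write $V(F)$ for the set of nodes covered by an edge set $F$, and $\triangle$ for symmetric difference. Let $U:=V\setminus V(M)$, and let $B$ be the set of blocking edges. If $vy\in B$, then $y$ is a \textbf{blocking neighbor} of $v$.

\subsection{Counting votes along edges}\label{subsec:votes}

Given a matching $N$, a node votes $+1$ if it prefers $N$ to $M$, it votes $-1$ if it prefers $M$ to $N$, and it votes $0$ otherwise. Let $\gain(N)$ be the sum of the votes. Then $N$ is more popular than $M$ exactly when $\gain(N)>0$.

The votes at the two ends of an edge of $N$ depend only on that edge. As preferences are strict, their sum is $2$, $0$ or $-2$. The sum is $2$ for the blocking edges. We call an edge \textbf{neutral} if the sum is $0$, which includes the edges of $M$, and \textbf{negative} if it is $-2$. A node not covered by $N$ votes $-1$ if it lies in $V(M)$, and $0$ otherwise. Therefore
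\begin{equation}\label{eq:gain}
\gain(N)=2|N\cap B|-|V(M)\setminus V(N)|\qquad\text{if $N$ has no negative edge.}
\end{equation}
Deleting a negative edge from $N$ does not change $\gain(N)$, since its ends lie in $V(M)$ and vote $-1$ both before and after.

This bookkeeping is standard. It underlies the weighted matching formulations in \cite{KMN09,BIM10,Kav19}, and negative edges are discarded in \cite{HK13}.

\subsection{Augmenting paths}\label{subsec:aug}

A path is \textbf{augmenting} for a matching if it joins two distinct uncovered nodes and its edges lie alternately outside and inside the matching.

\begin{theorem}[Berge \cite{Ber57}]\label{thm:berge}
A matching has maximum size if and only if it has no augmenting path.
\end{theorem}

\begin{theorem}[Gabow and Tarjan \cite{GT85}; see also {\cite[Sections 4 and 5]{Gab17}}]\label{thm:GT}
Given a matching in a graph with $n$ nodes and $m$ edges, one can find an augmenting path, or conclude that there is none, in $\mathcal{O}(n+m)$ time on a random access machine.
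\end{theorem}

All running times below refer to this model, and augmenting paths are taken with respect to $M$.

\subsection{The alternating structure-based proof}\label{subsec:earlier}

Huang and Kavitha \cite{HK13} showed that $M$ is unpopular exactly when the non-negative edges contain one of three structures: an alternating cycle through a blocking edge, an alternating path between two disjoint blocking edges, or an alternating path from an unmatched node to a blocking edge. See \cite{BS26} for a recent application, which includes a short proof.

The proof in \cite{BK25} translates between these structures and augmenting paths of $G_M^*$. One direction takes a minimal structure and treats the three types in turn. The other extends an augmenting path by blocking edges at its ends. These edges may lead back into the path, and four claims extract a structure according to the type of the ends and the parity and order of the points of return.

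We use neither the characterization nor this translation. What we take from \cite{BK25} is the graph $G_M^*$ and the elementary property for which it was designed. That property is Claim~\ref{cl:pair} below; it corresponds to Claim~3.3 of \cite{BK25} and its converse, and we prove it in full.

\section{Reduction to maximum matching by counting}\label{sec:reduction}

We build the auxiliary graph of \cite{BK25} in three steps.
\begin{enumerate}
\item Assign a new node $b(v)$ to each $v\in V(B)$. Two distinct nodes receive the same new node if and only if each has exactly one blocking neighbor, and this neighbor is the same for both. Let $W$ be the set of new nodes.
\item Let $H$ be the graph on $V\cup W$ formed by the neutral edges and the edges $v\,b(v)$ for $v\in V(B)$.
\item Obtain $G_M^*$ from $H$ by contracting $U$ to one node $u$ (an isolated node if $U=\emptyset$).
\end{enumerate}
In the language of \cite{BK25}, nodes that share a new node are the leaves of a star, the shared nodes are the star nodes, and the other members of $W$ are the blocking nodes. The edges of $M$ form a matching in both $H$ and $G_M^*$.

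\begin{theorem}[B\'erczi-Kov\'acs and Kosztol\'anyi {\cite[Theorem 4]{BK25}}]\label{thm:main}
Let $M$ be a matching in a roommates instance $G=(V,E)$ with strict preferences. Then $M$ is popular if and only if it is a maximum size matching of $G_M^*$. In $\mathcal{O}(|E|)$ time one can decide whether $M$ is popular, and find a more popular matching if it is not.
\end{theorem}

\begin{proof}
We first record the effect of Steps 3 and 1.

\begin{claim}\label{cl:contract}
$M$ is not maximum in $G_M^*$ if and only if $H$ has an augmenting path with an end in $W$.
\end{claim}
\begin{proof}
Such a path has at most one node in $U$, so it stays augmenting after the contraction. Conversely, an augmenting path of $G_M^*$ has one end in $W$ and the other in $W\cup\{u\}$, so it comes from such a path of $H$. Now apply Theorem~\ref{thm:berge}.
\end{proof}

\begin{claim}\label{cl:pair}
For distinct $v,w\in V(B)$, some matching $F\subseteq B$ covers both $v$ and $w$ if and only if $b(v)\ne b(w)$.
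\end{claim}
\begin{proof}
If $vw\in B$, both statements hold. Otherwise $F$ exists exactly when we can choose different blocking neighbors for $v$ and $w$. This is impossible exactly when they have the same unique blocking neighbor, that is, when $b(v)=b(w)$.
\end{proof}

We prove both implications of the theorem in contrapositive form, using Claim~\ref{cl:contract}.

\medskip\noindent
$\Leftarrow$: Let $N$ be more popular than $M$. We may assume that $N$ has no negative edge. Replace each blocking edge $vw\in N$ by the two edges $v\,b(v)$ and $w\,b(w)$. By Claim~\ref{cl:pair}, $b$ is injective on $V(N\cap B)$, so the result is a matching $K$ of $H$. It covers $2|N\cap B|$ nodes of $W$, and the same nodes of $V$ as $N$. Thus \eqref{eq:gain} gives
\[
|W\cap V(K)|>|V(M)\setminus V(K)|.
\]
Every node of $W\cap V(K)$ starts a path component of $K\sd M$, whose other end is covered by exactly one of $K$ and $M$. By the inequality, these paths cannot all end in $V(M)\setminus V(K)$. So one of them ends at a node not covered by $M$, and it is an augmenting path with an end in $W$.

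\medskip\noindent
$\Rightarrow$: Let $P$ be an augmenting path of $H$ with an end in $W$. The matching $K:=M\sd P$ covers all of $V(M)$ and one or two nodes of $W$. Let $T\subseteq V(B)$ be the set of $K$-partners of these one or two nodes. Some matching $F\subseteq B$ covers $T$: this is trivial if $|T|=1$, and follows from Claim~\ref{cl:pair} if $|T|=2$. Insert $F$ into $K$ and discard the edges it touches (see Figure~\ref{fig:insert}):
\[
N:=F\cup\{e\in K: e\text{ has no end in }V(F)\}.
\]
The edges between $T$ and $W$ are discarded, so $N$ is a matching of $G$ made of $F$ and neutral edges. Each node of $V(M)\setminus V(N)$ is the $K$-partner of a node of $V(F)$. The latter node is not in $T$, because the partners of $T$ lie in $W$. Hence $|V(M)\setminus V(N)|\le 2|F|-|T|$, and \eqref{eq:gain} gives
\[
\gain(N)\ge 2|F|-(2|F|-|T|)=|T|>0.
\]
So $M$ is not popular, and the equivalence is proved.

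\medskip
For the running time, let each node mark the edges that precede its $M$-edge in its preference list, or all of its edges if it is in $U$. An edge outside $M$ is blocking, neutral or negative according as it gets two, one or no marks. To compute $b$, group the nodes that have exactly one blocking neighbor by that neighbor. This builds $G_M^*$, which has at most $2|V|+1$ nodes and $|E|+|V|$ edges, in $\mathcal{O}(|E|)$ time. One application of Theorem~\ref{thm:GT} then decides popularity. If it returns a path, then $P$, $K$, $F$ and $N$ are obtained as above in linear time.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85,
  vx/.style={circle,fill=black,inner sep=1.6pt},
  mt/.style={line width=2pt,blue}]
\foreach \sh/\nm in {0/A,6/B,12/C}{
  \foreach \px/\lab in {0/x,1/p,2/q,3/r,4/s}{
    \node[vx,label=below:{$\lab$}] (\nm\px) at (\sh+\px,0) {};
  }
}
\draw (A0)--(A1) (A2)--(A3);
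\draw[mt] (A1)--(A2) (A3)--(A4);
\draw (A2) to[bend left=60] (A4);
\node at (2,-1.2) {$M$ in $G$};

\node[vx,label=above:{$b(q)$}] (bq) at (8,1) {};
\node[vx,label=above:{$b(s)$}] (bs) at (10,1) {};
\draw (B1)--(B2) (B3)--(B4) (B2)--(bq);
\draw[mt] (B0)--(B1) (B2)--(B3) (B4)--(bs);
\node at (8,-1.2) {$K$ in $H$};

\draw (C1)--(C2) (C2)--(C3) (C3)--(C4);
\draw[mt] (C0)--(C1);
\draw[mt] (C2) to[bend left=60] (C4);
\node at (14,-1.2) {$N$ in $G$};
\end{tikzpicture}
\caption{An example with $q\succ_p x$, \ $s\succ_q p\succ_q r$, \ $q\succ_r s$ and $q\succ_s r$. The only blocking edge is $qs$. For $P=x-p-q-r-s-b(s)$ we get $T=\{s\}$ and $F=\{qs\}$. The edge $qs$ leads back into $P$, which has no effect on the count: only $r$ is left uncovered, and $\gain(N)=2-1=1$.}\label{fig:insert}
\end{figure}

The pigeonhole step in the first direction is the classical exchange argument for node sets covered by matchings, familiar from the matching matroid of Edmonds and Fulkerson \cite{EF65}.

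\section{An auxiliary graph without stars}\label{sec:split}

This section is not needed for Theorem~\ref{thm:main}. It gives two by-products of the proof.

\subsection{Cutting the blocking edges in two}

Take a new copy $y'$ of each node $y\in V(B)$. Let $H'$ arise from $G$ by deleting the negative edges and replacing each blocking edge $vy$ by the two edges $vy'$ and $yv'$. Let $G'_M$ be $H'$ with $U$ contracted to one node. This graph has at most $2|V|+1$ nodes and $2|E|$ edges, so the next theorem also gives a linear-time test.

\begin{theorem}\label{thm:split}
A matching $M$ in a roommates instance with strict preferences is popular if and only if it is a maximum size matching of $G'_M$.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with $H'$ in place of $H$, and with $W$ the set of copies. Only the two uses of Claim~\ref{cl:pair} change. In the first direction, replace each $vw\in N\cap B$ by $vw'$ and $wv'$; this gives a matching because $N$ is one. In the second, suppose that $T$ consists of two nodes $v,w$, with $K$-partners $y'\neq z'$. Take $F=\{vw\}$ if $vw\in B$. Otherwise the blocking edges $vy$ and $wz$ are disjoint, and we take $F=\{vy,wz\}$.
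\end{proof}

\subsection{The reverse reduction}

Any linear-time popularity test is also a linear-time test for maximum matchings. So every proof of the time bound in Theorem~\ref{thm:main} has to use, or prove again, the decision version of Theorem~\ref{thm:GT}.

\begin{prop}
From a graph $G_0$ and a matching $M_0$ in it, one can construct in linear time an instance with strict preferences and a matching $M$ that is popular if and only if $M_0$ is maximum in $G_0$.
\end{prop}

\begin{proof}
Delete the isolated nodes of $G_0$, and let $R$ be the set of nodes not covered by $M_0$. If $R$ spans an edge, then $M_0$ is not maximum, and we output a single edge with $M=\emptyset$. Otherwise attach a pendant edge $r\bar r$ to each $r\in R$, and let $M$ consist of $M_0$ and these edges. Every node is free to rank each of its other edges above or below its $M$-edge. So we can make the edges of $G_0$ at $R$ blocking and all remaining edges neutral.

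In $G'_M$, the set $V(M_0)\cup\{r':r\in R\}$ spans a copy of $G_0$ with the matching $M_0$, and no edge leaves this set. The rest of $G'_M$ contains no augmenting path: $u$ is isolated, and an alternating path from a copy $v'$ with $v\in V(M_0)$ can only go to some $r\in R$ and then stop at $\bar r$. Theorem~\ref{thm:split} completes the proof.
\end{proof}

\section*{Open questions}

Strictness of the preferences enters through \eqref{eq:gain}. With ties, the votes on an edge can also sum to $\pm1$, and our argument does not answer the question of \cite{BK25} about weak preferences. It would also be interesting to know whether $G'_M$ gives a shorter route to the dual witness constructed there.

\begin{thebibliography}{99}

\bibitem{BK25}
E.~B\'erczi-Kov\'acs and K.~Kosztol\'anyi.
\newblock Testing popularity in linear time via maximum matching.
\newblock {\em Discrete Applied Mathematics}, 366:152--160, 2025.
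\newblock Statement numbers refer to arXiv:2312.01880.

\bibitem{BS26}
E.~B\'erczi-Kov\'acs and E.~Szab\'o.
\newblock How to secure general acceptance for a matching? Inverse popular matchings.
\newblock arXiv:2612.33581, 2026.

\bibitem{Ber57}
C.~Berge.
\newblock Two theorems in graph theory.
\newblock {\em Proceedings of the National Academy of Sciences of the USA}, 43:842--844, 1957.

\bibitem{BIM10}
P.~Bir\'o, R.~W. Irving, and D.~F. Manlove.
\newblock Popular matchings in the marriage and roommates problems.
\newblock In {\em CIAC 2010}, LNCS 6078, pages 97--108. Springer, 2010.

\bibitem{Chu00}
K.~S. Chung.
\newblock On the existence of stable roommate matchings.
\newblock {\em Games and Economic Behavior}, 33:206--230, 2000.

\bibitem{Cse17}
\'A.~Cseh.
\newblock Popular matchings.
\newblock In U.~Endriss, editor, {\em Trends in Computational Social Choice}, pages 105--122. AI Access, 2017.

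\bibitem{EF65}
J.~Edmonds and D.~R. Fulkerson.
\newblock Transversals and matroid partition.
\newblock {\em Journal of Research of the National Bureau of Standards}, 69B:147--153, 1965.

\bibitem{FKPZ19}
Y.~Faenza, T.~Kavitha, V.~Powers, and X.~Zhang.
\newblock Popular matchings and limits to tractability.
\newblock In {\em SODA 2019}, pages 2790--2809, 2019.

\bibitem{Gab17}
H.~N. Gabow.
\newblock The weighted matching approach to maximum cardinality matching.
\newblock {\em Fundamenta Informaticae}, 154:109--130, 2017. arXiv:1703.03998.

\bibitem{GT85}
H.~N. Gabow and R.~E. Tarjan.
\newblock A linear-time algorithm for a special case of disjoint set union.
\newblock {\em Journal of Computer and System Sciences}, 30:209--221, 1985.

\bibitem{Gar75}
P.~G\"ardenfors.
\newblock Match making: assignments based on bilateral preferences.
\newblock {\em Behavioral Science}, 20:166--173, 1975.

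\bibitem{GMSZ21}
S.~Gupta, P.~Misra, S.~Saurabh, and M.~Zehavi.
\newblock Popular matching in roommates setting is NP-hard.
\newblock {\em ACM Transactions on Computation Theory}, 13(2):1--20, 2021.

\bibitem{HK13}
C.-C. Huang and T.~Kavitha.
\newblock Popular matchings in the stable marriage problem.
\newblock {\em Information and Computation}, 222:180--194, 2013.

\bibitem{Kav19}
T.~Kavitha.
\newblock Popular roommates in simply exponential time.
\newblock In {\em FSTTCS 2019}. Schloss Dagstuhl, 2019.

\bibitem{KMN09}
T.~Kavitha, J.~Mestre, and M.~Nasre.
\newblock Popular mixed matchings.
\newblock In {\em ICALP 2009}, LNCS 5555, pages 574--584. Springer, 2009.

\end{thebibliography}

\end{document}
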